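\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}

\begin{document}

\title{Optimal Trade-off between Capacity and Error Correction in an Autoencoder with a Learned Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An autoencoder works as a memory only if it repairs corrupted inputs. Alemi and Abbara found that, without noise, a random hidden layer gives a capacity exponential in the expansion ratio. They asked how learned encoding weights, dilution and depth affect the trade-off between capacity and input noise. We determine this trade-off up to constant factors. A network of binary neurons with $N$ inputs and $N_h$ learned hidden neurons can restore $\Theta(N_hN/r)$ random patterns from $r$ random bit flips in one pass. This holds from a single flip up to a small constant fraction of flips, for expansion ratios from 2 up to any fixed power of $N/r$. When $r\le N^{1-\Omega(1)}$, the same network halves every set of at most $r$ errors, and no feedforward threshold network with as many synapses has a larger order of capacity, whatever its depth or wiring. In that range a one-shot local rule comes within a factor $\log N$ of the optimum. In contrast, no fixed encoder allows a single flip to be corrected for more than $(2+o(1))N_h$ patterns.
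\end{abstract}

\maketitle

A neural memory should hold many patterns and should recover each of them from a corrupted cue. Without hidden neurons, the number of random patterns that $N$ threshold neurons can correct in one step is at most of order $N$ \cite{cover,gardner,mceliece}. Alemi and Abbara \cite{aa} argued, by a replica calculation for a mean-field model, that an expansive hidden layer with random encoding weights reconstructs a number of patterns exponential in the expansion ratio. Their calculation concerns clean inputs, and a preliminary argument suggested that one flipped input bit removes the gain. They left open whether the full network behaves in the same way, and what can be gained by optimizing the encoder, diluting the connections or adding layers.

Other work does not settle these questions. Exponentially many robust states are possible when the states are structured, as in expander codes \cite{chaudhuri} or in combinations of basic memories \cite{kafraj}. Dense associative memories \cite{krotov} store random patterns, but in effect use one hidden neuron for each. A learned hidden neuron can memorize the labels of about $N$ points \cite{baum,bubeck}, but these results do not address error correction. For robust memorization of class labels by deep rectified-linear networks, the bounds of Ref.~\cite{kim} match only at very small noise radii. For error correction of random patterns with one hidden layer, the guarantees we know of give $O(1)$ patterns per hidden neuron.

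In this Letter, we show that the optimal number of patterns per hidden neuron is of order $N/r$, where $r$ is the number of errors. The results concern the full network and use neither a mean-field approximation nor replicas. Complete proofs are in the Supplementary Materials.

The autoencoder has $N$ input neurons, $N_h=\Lambda N$ hidden neurons and $N$ output neurons. It computes
\begin{equation}
\sigma_i(x)=\sgn(v_i\cdot x-\theta_i),\qquad
F_j(x)=\sgn\Big(\sum_{i=1}^{N_h}W_{ji}\,\sigma_i(x)-\theta'_j\Big),
\label{model}
\end{equation}
with $\sgn 0=-1$. This is the network of Ref.~\cite{aa}, except that the encoding weights and the thresholds are adjustable. The patterns $\xi^1,\dots,\xi^p$ are independent and uniform in $\{\pm1\}^N$. A \emph{cue} for $\xi$ is a point of the ball $B(\xi)$ of radius $r$ in the Hamming distance $d$, where $1\le r\le N/2$. We put $\delta=r/N$. A uniformly random cue has on average $\bar r\in[r/2,r]$ wrong bits. We measure performance by the ratio of output errors to input errors,
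\begin{equation}
\varepsilon(F)=\frac{1}{p\,\bar r}\sum_{\mu=1}^p\E_{x\in B(\xi^\mu)}\,d\big(F(x),\xi^\mu\big).
\end{equation}
Copying the input gives $\varepsilon=1$, and $\varepsilon=0$ means that every cue is corrected exactly. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly over the stated ranges of $r$, $\Lambda$ and $p$. Logarithms are natural.

\begin{theorem}[Capacity law]\label{t1}
(a) For every $A\ge1$ there are $c_A,\delta_A>0$ with the following property. If $\delta\le\delta_A$, $2\le\Lambda\le\delta^{-A}$ and
\[
p\le c_A\,\frac{N_hN}{r},
\]
then w.h.p.\ some autoencoder has $\varepsilon\le\delta^A$.

(b) There is an absolute constant $C$ such that, if $\delta\le e^{-4}$, $\Lambda\ge1$ and
\[
p\ge C\Big(1+\frac{\log\Lambda}{\log(1/\delta)}\Big)\frac{N_hN}{r},
\]
then w.h.p.\ every autoencoder has $\varepsilon>1/2$.
\end{theorem}

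In the range of part (a), the capacity $\alpha_c=p_{\max}/N_h$ is therefore $\Theta(1/\delta)$. Removing almost all errors costs only a constant factor more than removing half of them. At fixed $\delta$, part (b) shows that $\alpha_c$ grows at most logarithmically with $\Lambda$.

When the number of errors is sublinear, the same load is compatible with worst-case guarantees.

\begin{theorem}[Worst-case errors]\label{t2}
For every $A\ge2$ there is $c_A>0$ with the following property. If $r\le N^{1-1/A}$, $2\le\Lambda\le N^A$ and $p\le c_AN_hN/r$, then w.h.p.\ some autoencoder has $\varepsilon\le N^{-A}$ and satisfies
\begin{equation}
d\big(F(x),\xi^\mu\big)\le\tfrac12\,d(x,\xi^\mu)\qquad\text{for all $\mu$ and all $x\in B(\xi^\mu)$.}
\label{halve}
\end{equation}
\end{theorem}

One pass thus retrieves the pattern exactly from almost every cue, and $1+\lfloor\log_2r\rfloor$ passes do so from every cue. Since Eq.~\eqref{halve} implies $\varepsilon\le1/2$, Theorem~\ref{t1}(b) shows that the load is optimal for this property. For the single flip considered in Ref.~\cite{aa}, the number of patterns for which every flip can be corrected is $\Theta(N_hN)$. At fixed $\Lambda$ this is quadratic in the number of neurons.

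The construction works as follows. We scale an encoding vector $v$ so that $r$ flips change its field $v\cdot x$ by an amount of order one. A fraction of order $\sqrt\delta$ of the patterns then have a field of order one. Learning modulates the density of these fields by a small relative amount $\beta$. A pair of hidden neurons detects when the field of a cue lies beside a peak of the density, and votes for moving the cue along $v$ toward the peak. The vote has variance of order $\sqrt\delta$. Its mean is of order $\beta/\sqrt N$ on a wrong bit and much smaller on a correct bit. We show that $N$ weights can sustain a modulation with $p\sqrt\delta\,\beta^2$ of order $N\log(1/\delta)$, with negligible interference between patterns. The squared signal-to-noise ratio of all the votes is then of order $N_h\log(1/\delta)/(p\delta)$. Correction requires it to exceed a multiple of $\log(1/\delta)$, and the logarithms cancel.

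The encoding vectors in Theorems~\ref{t1} and \ref{t2} come from a Gibbs measure that we do not know how to sample efficiently. An explicit rule does almost as well. Let $u$ be a random initial weight vector, and set
\begin{equation}
v=u-\frac{\beta}{N}\sum_{\mu=1}^p\phi(u\cdot\xi^\mu)\,\xi^\mu,
\qquad
\phi(t)=\sin(2t)\Big(\frac{\sin(t/2)}{t/2}\Big)^2.
\label{hebb}
\end{equation}
Each synaptic change is the presynaptic activity times a function of the postsynaptic field. As in the three-threshold rule \cite{3tlr}, plasticity is concentrated on patterns whose field is near threshold.

\begin{theorem}[Local learning]\label{t3}
Let $A$, $r$ and $\Lambda$ be as in Theorem~\ref{t2}, and let $p=\lfloor c_AN_hN/(r\log N)\rfloor$ with $c_A>0$ small enough. The network of Eq.~\eqref{net}, with encoding vectors given by Eq.~\eqref{hebb} and $\beta^2=N/(12p\sqrt\delta)$, has $\varepsilon\le N^{-A}$ w.h.p. Its thresholds and decoding weights do not depend on the patterns.
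\end{theorem}

The last theorem covers the other architectures proposed in Ref.~\cite{aa}. The \emph{size} of a feedforward threshold network is its number of connections plus its number of neurons.

\begin{theorem}[Depth, dilution and fixed encoders]\label{t4}
(a) Let $A\ge2$, $r\le N^{1-1/A}$, $N\le S\le N^A$ and $p\ge C_AS/r$, with $C_A$ large enough. Then w.h.p.\ every feedforward threshold network of size at most $S$ has $\varepsilon>1/2$, even if its depth and wiring depend on the patterns.

(b) For every $\alpha>2$ there is $\varepsilon_\alpha>0$ with the following property. Let $N_h\ge N$, and replace the encoder in Eq.~\eqref{model} by any map $\sigma:\{\pm1\}^N\to\mathbb R^{N_h}$ that is independent of the patterns. If $p\ge\alpha N_h$, then w.h.p.\ every choice of decoding weights and thresholds has $\varepsilon>\varepsilon_\alpha$.
\end{theorem}

Part (b) holds for every $r$, including $r=1$. It proves for the full network the loss of exponential capacity that Alemi and Abbara suspected.

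In summary, in the ranges above the number of patterns times the number of corrected errors is, at the optimum, of the order of the number of synapses. One hidden layer reaches this bound. Learning only the decoder gives at most two patterns per hidden neuron, whereas learning only the encoder, by a local rule, gives order $N/(r\log N)$. We have not determined the constant in the capacity law, or whether the $\log\Lambda$ term in Theorem~\ref{t1}(b) is needed for very wide layers. It also remains open whether Eq.~\eqref{halve} can be achieved at this load for fixed $\delta$, and whether an efficient rule can remove the logarithm in Theorem~\ref{t3}.

\pagebreak
\begin{center}\textbf{\large Supplementary Materials}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\odot$ is the coordinatewise product. We use the standard inequalities of Hoeffding, McDiarmid and Bernstein \cite{blm}. The last states that a sum of independent terms bounded by $M$, with total variance $V$, deviates from its mean by $t$ in a given direction with probability at most $\exp(-ct^2/(V+Mt))$.

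\section{Upper bounds on the capacity}

We use Cover's bound \cite{cover}. On $p$ given points, a threshold neuron with $k$ inputs realizes at most $2\sum_{i\le k}\binom{p-1}{i}\le\sum_{i\le k+1}\binom pi$ labelings. As in Refs.~\cite{haussler,mitchison}, we multiply these bounds over the neurons of a network.

\subsection{Learned networks}

Consider a class of networks that produces at most $\Pi$ different lists of outputs on any list of $p$ inputs. We claim that
\begin{equation}
\Prob\big(\text{some $F$ in the class has }\varepsilon(F)\le\tfrac12\big)\le\Pi\,\big(e\sqrt\delta\big)^{pr}.
\label{count}
\end{equation}
Draw one uniform cue $x^\mu$ for each pattern, and let $X=\max_F\prod_\mu\delta^{\,d(F(x^\mu),\xi^\mu)}$. If the patterns admit an $F$ with $\varepsilon\le1/2$, Jensen's inequality shows that the average of $X$ over the cues is at least $\delta^{pr/2}$.

Conversely, given the cues, the patterns are independent and $\xi^\mu$ is uniform in $B(x^\mu)$. The ball has at least $\binom Nr\ge\delta^{-r}$ points. For any fixed $y$ this gives $\E\,\delta^{\,d(y,\xi^\mu)}\le(1+\delta)^N\delta^r\le(e\delta)^r$. Summing over the possible lists of outputs gives $\E X\le\Pi(e\delta)^{pr}$, and Eq.~\eqref{count} follows.

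\begin{proof}[Proof of Theorem~\ref{t1}(b)]
The autoencoder has size $S=2NN_h+N+N_h\le3NN_h$. For $0<t\le1$ we have $\sum_{i\le k}\binom pi\le t^{-k}e^{tp}$. Taking $t=N/p$ gives $\Pi\le(p/N)^Se^{N(N+N_h)}\le(ep/N)^S$. Write $p=aN_hN/r$. The logarithm of the right side of Eq.~\eqref{count} is at most
\[
NN_h\Big[3\log(ea)+3\log\Lambda+3\log\frac1\delta-\frac a4\log\frac1\delta\Big].
\]
The bracket is at most $-1$ when $a\ge C(1+\log\Lambda/\log(1/\delta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}(a)]
Describe a wiring by listing the inputs of each neuron in topological order, with a separator after each neuron, and padding the list to length $S$. There are at most $(N+S+2)^S\le(3S)^S$ such lists, and at most $S^S$ ways to designate the outputs. Each wiring produces at most $(p+1)^S$ lists of outputs. Hence $\Pi\le(3S^2(p+1))^S$. For $p=aS/r$, the logarithm of the right side of Eq.~\eqref{count} is at most $S[\log(6aS^3)+a-a(\log N)/(2A)]$. This tends to $-\infty$ for $a\ge C_A$.
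\end{proof}

\subsection{Fixed encoder}

The argument extends the familiar observation that self-couplings create fixed points without basins of attraction \cite{kanter}.

\begin{proof}[Proof of Theorem~\ref{t4}(b)]
Fix an output $j$. For each $\mu$, delete coordinate $j$ of $\xi^\mu$ and choose $y^\mu$ uniformly within distance $r-1$ of the result. Both completions $x^{\mu\pm}$ of $y^\mu$ are cues. The number of choices for $y^\mu$ equals the number of cues with bit $j$ wrong, which is $|B(\xi^\mu)|\,\bar r/N$. Hence
\[
\Prob_x\big(F_j(x)\ne\xi_j^\mu\big)\ge\frac{\bar r}{N}\,\Prob_y\big(F_j\text{ errs on }x^{\mu+}\text{ or on }x^{\mu-}\big).
\]
Half-spaces are convex. So if output $j$ is correct on both completions, it assigns the label $\xi_j^\mu$ to $\bar\sigma^\mu=\frac12[\sigma(x^{\mu+})+\sigma(x^{\mu-})]$. Let $e_j$ be the smallest fraction of the pairs $(\bar\sigma^\mu,\xi^\mu_j)$ that a threshold neuron can misclassify. Then every decoder has $\varepsilon\ge N^{-1}\sum_j\E_ye_j$.

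The labels $\xi_j^\mu$ are independent of the points $\bar\sigma^\mu$. Choose $\varepsilon_\alpha\in(0,1/4)$ with $H_2(1/\alpha)+H_2(2\varepsilon_\alpha)<1$, where $H_2$ is the binary entropy in bits. Cover's bound gives
\[
\Prob(e_j\le2\varepsilon_\alpha)\le2\cdot2^{p[H_2(1/\alpha)+H_2(2\varepsilon_\alpha)-1]}\to0 .
\]
By Markov's inequality, w.h.p.\ $N^{-1}\sum_j\Prob_y(e_j\le2\varepsilon_\alpha)<1/2$. On this event $\varepsilon>\varepsilon_\alpha$.
\end{proof}

\section{Network construction and input-output correlations}

\subsection{Notation}

Put
\[
s=\frac1{12\sqrt r},\qquad T=Ns^2=\frac1{144\,\delta},\qquad\text{so that}\quad\frac{s}{\sqrt T}=\frac1{\sqrt N}\quad\text{and}\quad N=144\,rT .
\]
We assume that $T$ exceeds a large absolute constant. The \emph{initial vector} $u$ has independent coordinates, uniform on $[-s,-s/2]\cup[s/2,s]$, and $\E_u$ denotes the average over it. We write $w_j=\sgn u_j$. Note that $T/4\le\|u\|^2\le T$.

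Let $\omega,\omega'$ be independent, with density $1-|\omega-2|$ on $[1,3]$. Define
\[
\Phi(t)=\Big(\frac{\sin(t/2)}{t/2}\Big)^2=\int_{-1}^1(1-|\tau|)\cos(\tau t)\,d\tau,
\]
\[
\psi(t)=\Phi(t)\cos2t=\E\cos\omega t,\qquad\phi(t)=\Phi(t)\sin2t=\E\sin\omega t .
\]
The $n$th derivatives of all three functions are bounded by $3^n$. The absence of low frequencies in $\psi$ and $\phi$ is what suppresses the interference between patterns.

For uniform $\xi$ and any vector $y$,
\begin{equation}
\E_\xi\cos(y\cdot\xi)=\prod_l\cos y_l,\qquad
\E_\xi\,\xi_j\sin(y\cdot\xi)=\sin y_j\prod_{l\ne j}\cos y_l .
\label{trig}
\end{equation}
For $|t|\le1$ we have $e^{-t^2}\le\cos t\le e^{-t^2/2}$. The integral formula for $\Phi$ then gives
\begin{equation}
\E_\xi\,\Phi(y\cdot\xi-a)\le\sqrt{2\pi}/\|y\|\qquad(\|y\|_\infty\le1,\ a\in\mathbb R).
\label{anti}
\end{equation}
For $y=u$ the right side is at most $6/\sqrt T$. By sign symmetry, also $\E_u\Phi(u\cdot x)\le6/\sqrt T$ for each fixed $x\in\{\pm1\}^N$.

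\subsection{The network}

For $a>0$, the set $\{|\phi|>a\}$ is a finite union of open intervals, and $\phi$ has constant sign on each. The integral over $a$ of the number of intervals is $C_0=\frac12\int|\phi'|<\infty$. Choose a level $a$ and one of its intervals $I$ with probability $da/C_0$, and let $h=C_0\sgn(\phi|_I)\mathbf 1_I$. This random \emph{window} satisfies
\[
\E h(t)=\phi(t),\qquad\E h(t)^2=C_0|\phi(t)|\le C_0\Phi(t).
\]

Suppose that the patterns determine a law for a pair $(v,w)\in\mathbb R^N\times\{\pm1\}^N$, with average $\langle\cdot\rangle$, and let $0<\beta\le1$. Draw $m=\lfloor(N_h-N)/2\rfloor\ge N_h/5$ independent pairs $(v_i,w_i)$ and independent windows $h_i$. Define
\begin{equation}
F_j=\sgn f_j,\qquad f_j(x)=\lambda x_j-\sum_{i=1}^mw_{ij}\,h_i(v_i\cdot x),\qquad\lambda=\frac{c_0\,m\beta}{\sqrt N},
\label{net}
\end{equation}
where $c_0$ is a small absolute constant. This has the form of Eq.~\eqref{model}. Indeed, $N$ hidden neurons copy the input, and each window uses two more because $\mathbf 1_{(a,b)}(t)=\frac12[\sgn(t-a)+\sgn(b-t)]$.

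For a cue $x$ of $\xi^\mu$, let $\err$ be its set of wrong bits and put $R_j=-\xi_j^\mu\langle w_j\phi(v\cdot x)\rangle$. Call the triple $(\mu,\err,j)$ \emph{good} if
\begin{equation}
\lambda x_j\xi^\mu_j+mR_j\ge\lambda/2\qquad\text{and}\qquad\langle\Phi(v\cdot x)\rangle\le C_1/\sqrt T,
\label{good}
\end{equation}
where $C_1$ is a large absolute constant. The first condition holds if $R_j\ge\frac32c_0\beta/\sqrt N$ for $j\in\err$, and if $|R_j|\le\frac12c_0\beta/\sqrt N$ for $j\notin\err$.

For a good triple, $\xi_j^\mu f_j(x)$ has mean at least $\lambda/2$ given the patterns. Its independent terms are bounded by $C_0$, and their total variance is at most $Cm/\sqrt T$. Since $\lambda\le m/\sqrt T$, Bernstein's inequality gives
\begin{equation}
\Prob\big(F_j(x)\ne\xi_j^\mu\,\big|\,\text{patterns}\big)\le\exp\big(-c\,m\beta^2\sqrt T/N\big).
\label{bern}
\end{equation}

\subsection{The correlation that identifies a wrong bit}

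\begin{lemma}\label{signal}
Fix $u$, an index $j$, and a set $\err$ of at most $r$ indices. Let $\tilde u=u-\zeta$, where $\|\zeta\|_\infty\le b/\sqrt N$ and $1\le b\le T^{1/8}$. Let $x$ be the uniform vector $\xi$ with the bits in $\err$ flipped, and put
\[
I^\pm=w_j\,\E_\xi\big[\xi_j\sin(\omega'u\cdot\xi\pm\omega\,\tilde u\cdot x)\big].
\]
(i) $|I^+|$ and $|\E_\xi\,\xi_j\phi(\tilde u\cdot x)|$ are at most $e^{-cT}/\sqrt N$.

\noindent(ii) If $j\in\err$, then $I^-\ge0$ and $\E_{\omega,\omega'}I^-\ge c\,e^{-18\|\zeta\|^2}/\sqrt N$.

\noindent(iii) If $j\notin\err$, then $\E_{\omega,\omega'}|I^-|\le Cb^2/\sqrt{NT}$.
\end{lemma}

\begin{proof}
Since $\|\zeta\|_\infty\le s/4$, each $\tilde u_l$ has the sign of $u_l$ and modulus in $[s/4,5s/4]$. Let $e_l=-1$ on $\err$ and $e_l=1$ elsewhere. Apply Eq.~\eqref{trig} with $y_l=\omega'u_l\pm\omega e_l\tilde u_l$, so that $|y_l|\le7s<1$. At least $N/2$ indices lie outside $\err\cup\{j\}$.

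(i) With the plus sign, $|y_l|\ge s/2$ on these indices, so $|I^+|\le7s\,e^{-T/16}$. The second bound follows in the same way with $y_l=\omega e_l\tilde u_l$.

For the minus sign, let $t=|\omega-\omega'|\sqrt T$. Its density is at most $2/\sqrt T$, and $\Prob(t\le1)\ge c/\sqrt T$.

(ii) Here $w_jy_j\ge s/2$, so $w_j\sin y_j\ge s/4$, and all the cosines are positive. Since $36rs^2=1/4$, we have $\|y\|^2\le2(t^2+\frac14)+18\|\zeta\|^2$. Now use $\prod_{l\ne j}\cos y_l\ge e^{-\|y\|^2}$ on the event $t\le1$.

(iii) Here $|y_j|\le(t+3b)/\sqrt N$. The part of $y$ outside $\err\cup\{j\}$ has norm at least $t/3-3b$. Therefore
\[
\E|I^-|\le\frac{2}{\sqrt{NT}}\int_0^\infty(t+3b)\,e^{-(t/3-3b)_+^2/2}\,dt\le\frac{Cb^2}{\sqrt{NT}}.\qedhere
\]
\end{proof}

\section{Second-moment analysis of the encoding weights}

In this section and the next, assume that
\begin{equation}
N\sqrt T\log T\le p\le Ne^{\sqrt T},\qquad\text{and put}\quad\beta^2=\frac{N\sqrt T\log T}{240\,p}.
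\label{range}
\end{equation}
Then $e^{-\sqrt T}\le\beta\le1/15$. Let $a(u)=\E_\xi\psi(u\cdot\xi)$ and
\[
\ell_u(\xi)=1+\beta[\psi(u\cdot\xi)-a(u)]\in[\tfrac12,2],\qquad L(u)=\prod_{\mu=1}^p\ell_u(\xi^\mu),\qquad Z=\E_uL(u).
\]
In Eq.~\eqref{net} we take $(v,w)=(u,\sgn u)$ under the Gibbs measure $\langle g\rangle=\E_u[Lg]/Z$. As for the symmetric perceptron \cite{aubin}, the weight is even in the field and can be analyzed through its second moment.

\subsection{Two copies of an encoding vector}

Let $u,u'$ be independent initial vectors. Let $K$ be the covariance of $\psi(u\cdot\xi)$ and $\psi(u'\cdot\xi)$ over $\xi$. Then $\E_\xi\ell_u=1$ and $\E_\xi\ell_u\ell_{u'}=1+\beta^2K$. For $n\le p$,
\[
|(1+\beta^2K)^n-1|\le D:=e^{p\beta^2|K|}-1 .
\]

\begin{lemma}\label{second}
$\E_{u,u'}D^4\le e^{-cT}$. If $T\ge\log^2N$, the same bound holds conditionally on any values of the sign vectors $w,w'$.
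\end{lemma}

\begin{proof}
We have $D^4\le e^{\Theta|K|}-1$, where $\Theta=4p\beta^2=N\sqrt T\log T/60$. By Eq.~\eqref{trig}, $K=\E_{\omega,\omega'}[\frac12(P_++P_-)-P_0]$, where
\[
P_\pm=\prod_l\cos(\omega u_l\pm\omega'u'_l),\qquad P_0=\prod_l\cos(\omega u_l)\cos(\omega'u'_l).
\]
These products are positive, and $P_0\le e^{-T/4}$.

Let $z\le\sqrt T$ be the distance from $u'$ to the line $\mathbb Ru$, and let $\gamma=u\cdot u'/\|u\|^2$. Then $\|\omega u\pm\omega'u'\|^2\ge\|u\|^2(\omega\pm\gamma\omega')^2+z^2$. So $P_\pm\le e^{-z^2/2}$, and integration over $\omega$ gives $\E_\omega P_\pm\le6T^{-1/2}e^{-z^2/2}$. It follows that
\[
\Theta|K|\le\tfrac1{10}N\log T\;e^{-z^2/8}.
\]

Given $u$ and $w'$, the vector $u'$ has density at most $(2/s)^N$. The event $z\le t\sqrt T$ confines it to a cylinder of length $2s\sqrt N$ and radius $ts\sqrt N$. The unit ball in $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Hence
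\begin{equation}
\Prob\big(z\le t\sqrt T\,\big|\,u,w'\big)\le(10t)^{N-1}.
\label{ball}
\end{equation}
The region $z\le T^{1/4}$ therefore contributes at most $(10T^{-1/4})^{N-1}T^{N/10}\le2^{-N}$ to $\E D^4$. The region $T^{1/4}<z\le\sqrt T/40$ contributes at most $4^{1-N}2^N$. Both bounds hold conditionally on the signs, and both are at most $e^{-cT}$.

In the remaining region $z>\sqrt T/40$, all three products are at most $\eta=e^{-T/3200}$, so $|K|\le\eta$. If $T\ge\log^2N$, then $\Theta\eta\le e^{-cT}$. This proves the conditional statement.

For general $T$ we need an extra factor $1/N$ in this region. Put
\[
\tau_l=\tan(\omega u_l)\tan(\omega'u'_l),\qquad Y=\sum_l\artanh\tau_l,\qquad\bar P=P_0\prod_l(1-\tau_l^2)^{1/2}.
\]
Then $P_\pm=\bar Pe^{\mp Y}$ and $|\tau_l|\le|\artanh\tau_l|\le10s^2$. Let $V=100Ns^4=100T^2/N$. We have
\[
\tfrac12(P_++P_-)-P_0=\bar P(\cosh Y-1)-(P_0-\bar P).
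\]
The first term lies in $[0,\eta Y^2]$, because $\cosh Y-1\le Y^2\cosh Y$. The difference $P_0-\bar P$ lies in $[0,\eta V]$. Thus $|K|\le\eta\,\E_{\omega,\omega'}(Y^2+V)$ in this region.

For fixed $\omega,\omega'$, and without restriction to the region, $Y$ is a sum of independent symmetric terms bounded by $10s^2$. So $\E e^{tY}\le e^{t^2V/2}$, which implies $\E e^{tY^2}\le(1-2tV)^{-1/2}$ for $0\le2tV<1$. By Jensen's inequality, the region contributes at most
\[
e^{\Theta\eta V}(1-2\Theta\eta V)^{-1/2}-1 .
\]
This is at most $e^{-cT}$, since $\Theta\eta V\le2\eta\,T^{5/2}\log T$.
\end{proof}

\subsection{Removing one pattern}

Fix $\mu$, write $\xi=\xi^\mu$, and let $L_\mu=L/\ell_u(\xi)$. For a function $g(u)$ that may depend on $\xi$ but not on the other patterns,
\begin{equation}
Z\langle g\rangle=\E_u[\ell_u(\xi)g]+\Gamma[g],\qquad\Gamma[g]=\E_u[(L_\mu-1)\ell_u(\xi)g].
\label{cavity}
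\end{equation}
Averaging over the other patterns and using Lemma~\ref{second} gives
\begin{equation}
\E\,\Gamma[g]^2=\E_{u,u'}\Big[\big((1+\beta^2K)^{p-1}-1\big)\,\ell_u(\xi)g(u)\,\ell_{u'}(\xi)g(u')\Big]\le e^{-cT}\|g\|_\infty^2 .
\label{gamma}
\end{equation}
In the same way, $\E(Z-1)^2\le e^{-cT}$.

Fix the error set $\err$ and let $g_j=-\xi_jw_j\phi(u\cdot x)$, so that $R_j=\langle g_j\rangle$. The substitution $u\mapsto u\odot\xi$ shows that the main term $M_j=\E_u[\ell_u(\xi)g_j]$ does not depend on $\xi$. We may therefore average it over $\xi$:
\[
M_j=-\E_u\big[(1-\beta a(u))\,w_j\,\E_\xi\xi_j\phi(u\cdot x)\big]+\frac\beta2\,\E_{u,\omega,\omega'}[I^--I^+].
\]
By Lemma~\ref{signal} with $\zeta=0$ and $b=1$, we have $M_j\ge c\beta/\sqrt N$ for $j\in\err$, and $|M_j|\le C\beta/\sqrt{NT}$ otherwise. The main term for $g=\Phi(u\cdot x)$ is at most $12/\sqrt T$. For small $c_0$ and large $C_1$, the triple $(\mu,\err,j)$ is therefore good whenever
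\begin{equation}
\tfrac12\le Z\le2,\qquad|\Gamma[\Phi(u\cdot x)]|\le\frac1{\sqrt T},\qquad|\Gamma[g_j]|\le\frac{\beta}{\sqrt{NT}} .
\label{suff}
\end{equation}

The first two conditions fail with probability at most $e^{-cT}$. For the third we need the sharper bound
\begin{equation}
\sum_{j=1}^N\E\,\Gamma[g_j]^2\le e^{-cT}.
\label{sum}
\end{equation}
Let $G(u,\xi)=\ell_u(\xi)\phi(u\cdot x)$ and $H=\E_\xi[G(u,\xi)G(u',\xi)]$. By the identity in Eq.~\eqref{gamma}, the left side of Eq.~\eqref{sum} is at most $\E_{u,u'}[D\,|w\cdot w'|\,|H|]$.

Write $|u|$ for the vector of moduli, so that $G(u,\xi)=G(|u|,w\odot\xi)$. Let $\hat G(Q)$ and $\hat G'(Q)$, for $Q\subseteq\{1,\dots,N\}$, be the Fourier--Walsh coefficients of $G(|u|,\cdot)$ and $G(|u'|,\cdot)$. Then
\[
H=\sum_Q\hat G(Q)\hat G'(Q)\prod_{l\in Q}w_lw'_l,\qquad
\E_{w,w'}H^2=\sum_Q\hat G(Q)^2\hat G'(Q)^2\le4\max_Q\hat G(Q)^2 .
\]
The function $G$ is odd in $\xi$, so $\hat G(\emptyset)=0$. Flipping one coordinate of $\xi$ changes $G$ by at most $Cs$, so $|\hat G(Q)|\le Cs$ for every other $Q$. H\"older's inequality now bounds the left side of Eq.~\eqref{sum} by
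\[
\|D\|_4\,\|w\cdot w'\|_4\,\|H\|_2\le e^{-cT}\cdot C\sqrt N\cdot Cs=C\sqrt T\,e^{-cT}.
\]
This proves Eq.~\eqref{sum}.

By Chebyshev's inequality and $\beta\ge e^{-\sqrt T}$, the expected fraction of indices $j$ for which the triple is not good is at most $e^{-cT}$. For good triples we use Eq.~\eqref{bern}, in which $m\beta^2\sqrt T/N=mT\log T/(240p)$. Thus, for each $\mu$ and $\err$,
\begin{equation}
\frac1{\bar r}\,\E\,d\big(F(x),\xi^\mu\big)\le\frac2\delta\Big(e^{-cT}+T^{-c\,mT/p}\Big).
\label{mean}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t1}(a)]
If $p\le N$, the balls $B(\xi^\mu)$ are w.h.p.\ disjoint. One hidden neuron detecting each ball then gives $\varepsilon=0$.

Otherwise, append independent patterns until there are $p_0=\lfloor c_AN_h/\delta\rfloor$, and build the network for these. We have $mT/p_0\ge1/(720c_A)$. Choose first $c_A$ and then $\delta_A$ small. Then $p_0$ satisfies Eq.~\eqref{range}, and the right side of Eq.~\eqref{mean} is at most $\delta^{A+1}$.

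Let $\varepsilon^*$ be the minimum of $\varepsilon(F)$ over all autoencoders, for the original $p$ patterns. We have shown that $\E\varepsilon^*\le\delta^{A+1}$. Changing one pattern changes $\varepsilon^*$ by at most $2/(p\delta)$. The inequalities of Markov and McDiarmid give
\[
\Prob(\varepsilon^*>\delta^A)\le\min\big\{\delta,\ \exp(-N\delta^{2A+2}/8)\big\}.
\]
This tends to zero as $N\to\infty$, uniformly in $\delta$.
\end{proof}

\section{Robustness to worst-case errors in the input layer}

We now prove Theorem~\ref{t2}. By appending patterns we may take $p=\lfloor c_AN_h/\delta\rfloor$. Since $T\ge N^{1/A}/144$, Eq.~\eqref{range} holds for large $N$, and $\beta\log N\to0$. For small $c_A$, Eq.~\eqref{mean} and Markov's inequality give $\varepsilon\le N^{-A}$ w.h.p.\ for the original patterns.

It remains to prove Eq.~\eqref{halve}. As in the analysis of the Hopfield model in Ref.~\cite{komlos}, we take a union bound over input and output error sets. Call a quantity \emph{negligible} if it is eventually smaller than every power of $1/N$. In the present range $e^{-cT}$ is negligible, while $p$, $m$ and $1/\beta$ are bounded by powers of $N$.

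\subsection{All cues are good}

We claim that w.h.p.\ the quantities $\Gamma[w_j\phi(u\cdot x)]$ and $\Gamma[w_jw_{j'}\Phi(u\cdot x)]$ are negligible, uniformly over $\mu$, $j$, $j'$ and $x\in B(\xi^\mu)$.

Let $q=2\lceil\log N\rceil$. Consider the functions
\[
w^*\,u_{l_1}\cdots u_{l_n}\,\chi(u\cdot\xi^\mu),\qquad n\le q,\quad w^*\in\{1,w_j,w_jw_{j'}\},\quad\chi\in\{1,\phi^{(n)},\Phi^{(n)}\}.
\]
Over all $\mu$ there are $e^{O(\log^2N)}$ of them, and each is bounded by $3^q$. By Eq.~\eqref{gamma} and a union bound, w.h.p.\ all of them have $|\Gamma|\le e^{-cT}$.

Put $\Delta=x-\xi^\mu$, so that $\|\Delta\|_1\le2r$. Expand $\phi(u\cdot x)$ or $\Phi(u\cdot x)$ around $u\cdot\xi^\mu$ to order $q-1$. The Taylor polynomial contributes at most $q(2r)^qe^{-cT}$ to $\Gamma$, which is negligible. The remainder is bounded by $3^q(u\cdot\Delta)^q/q!$. Since $|L_\mu-1|\le(L_\mu-1)+2$, it contributes at most
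\[
\frac{3^q}{q!}\Big(\Gamma[(u\cdot\Delta)^q]+4\,\E_u(u\cdot\Delta)^q\Big).
\]
The first term is negligible as before. Khintchine's inequality gives $\E_u(u\cdot\Delta)^q\le(q-1)!!\,(4rs^2)^{q/2}=(q-1)!!\,6^{-q}$. So the second term is at most $4/(q/2)!$, which is also negligible. This proves the claim. By Eq.~\eqref{suff}, w.h.p.\ every triple is good.

For a set $J$ of $k\ge1$ outputs, let $U=\sum_{j\in J}\xi^\mu_jw_j$. Put $\mathsf c=\E\cos\tau u_1$ and $\mathsf s=\E\sin\tau|u_1|$, so that $\mathsf c^2+\mathsf s^2\le1$. For $|\tau|\le1$, independence of the coordinates gives
\[
\E_u[U^2\cos(\tau\,u\cdot x)]=k\,\mathsf c^N-\mathsf s^2\mathsf c^{N-2}\Big[\Big(\sum_{j\in J}\xi^\mu_jx_j\Big)^2-k\Big]\le k\,\mathsf c^{N-2}\le k\,e^{-\tau^2T/9}.
\]
Integrating against $1-|\tau|$ gives $\E_u[U^2\Phi(u\cdot x)]\le Ck/\sqrt T$. By Eq.~\eqref{cavity} and the claim, w.h.p.
\begin{equation}
\langle U^2\Phi(u\cdot x)\rangle\le Ck/\sqrt T\qquad\text{for all $\mu$, all $x\in B(\xi^\mu)$ and all $J$.}
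\label{var}
\end{equation}

\subsection{The decoding signs are almost uniform}

Under the Gibbs measure, $w$ has density $Z_w/Z$ with respect to the uniform law, where $Z_w=\E_u[L\mid w]$. The conditional part of Lemma~\ref{second} gives $\E(Z_w-1)^2\le e^{-cT}$ for each $w$. The total variation distance from the uniform law is at most $\E_w|Z_w-1|/Z$, so it is w.h.p.\ negligible. The same then holds for the joint law of the $m$ sampled sign vectors.

Split $U=U'+U''$, where $U''=U\,\mathbf 1\{|U|>\sqrt k\log N\}$. Write $U_i,U'_i,U''_i$ for the values on the $i$th sample. For uniform signs, $\Prob(|U|>t\sqrt k)\le2e^{-t^2/2}$. Hence $\langle|U''|\rangle$ is negligible, uniformly over $\mu$ and $J$.

For uniform signs, $\E e^{|U''|/\sqrt k}-1$ is also negligible. So $\sum_i|U''_i|$ exceeds $3k^{3/2}\log N$ with probability at most $2N^{-3k}$. There are at most $(2N)^k$ choices of $J$ together with signs on $J$. A union bound over these and over $k$, transferred by the total variation bound, shows that w.h.p.
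\begin{equation}
C_0\sum_{i=1}^m|U''_i|\le3C_0k^{3/2}\log N\le k\lambda/8\qquad\text{for all $\mu$ and all $J$ with $k\le r$.}
\label{tail}
\end{equation}
The last inequality holds because $\lambda^2\ge cm/\sqrt T\ge cr\sqrt T$.

\subsection{Halving the number of errors}

Fix patterns for which the preceding conclusions hold. Let $x$ be a cue at distance $n$ from $\xi^\mu$, and let $|J|=k=\lfloor n/2\rfloor+1\le r$. Then
\[
\sum_{j\in J}\xi_j^\mu f_j(x)=\Big[\lambda\sum_{j\in J}\xi^\mu_jx_j-\sum_iU'_i\,h_i(v_i\cdot x)\Big]-\sum_iU''_i\,h_i(v_i\cdot x).
\]
All triples are good and $\langle|U''|\rangle$ is negligible, so the bracket has mean at least $3k\lambda/8$. Its independent terms are bounded by $C_0\sqrt k\log N$. By Eq.~\eqref{var}, their total variance is at most $Cmk/\sqrt T$. Moreover, $\sqrt k\,\lambda\log N\le m\beta\log N/\sqrt T\le m/\sqrt T$. By Bernstein's inequality, the bracket is below $k\lambda/4$ with probability at most
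\[
\exp\big(-ck\lambda^2\sqrt T/m\big)\le T^{-ck\,mT/p}\le N^{-(A+6)k},
\]
provided $c_A$ is small.

For a given $k$ there are at most $pN^{3k}\le N^{A+2+3k}$ choices of $(\mu,x,J)$. So w.h.p.\ every bracket is at least $k\lambda/4$. With Eq.~\eqref{tail}, this gives $\sum_{j\in J}\xi_j^\mu f_j(x)>0$ for all these choices. A wrong output has $\xi^\mu_jf_j(x)\le0$. Hence there are at most $k-1=\lfloor n/2\rfloor$ wrong outputs, which proves Theorem~\ref{t2}.\qed

\section{Analysis of the local learning rule}

We now prove Theorem~\ref{t3}. Here $\langle\cdot\rangle=\E_u$, $w=\sgn u$, and $v$ is given by Eq.~\eqref{hebb} with $\beta^2=N\sqrt T/p$. Note that $\beta\to0$. Perturbing a random neuron by one data-dependent step was used for noiseless memorization in Ref.~\cite{bubeck}.

Fix $\mu$, $\err$ and $j$, and write $\xi=\xi^\mu$. We show that the triple is good except with negligible probability. We have
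\[
v\cdot x=\tilde u\cdot x-\beta'\phi(u\cdot\xi),\qquad\tilde u=u-\zeta,\qquad\zeta=\frac\beta N\sum_{\nu\ne\mu}\phi(u\cdot\xi^\nu)\,\xi^\nu,
\]
where $\beta'=\beta(1-2|\err|/N)\in[\beta/2,\beta]$.

\subsection{Mean values}

Multiplying $u$ and all patterns coordinatewise by $\xi$ shows that the means of $R_j$ and $\langle\Phi(v\cdot x)\rangle$ over the other patterns do not depend on $\xi$. So we may average over $\xi$ too.

For fixed $u$, each $\zeta_l$ is a sum of independent terms bounded by $\beta/N$. Its mean is negligible by Lemma~\ref{signal}(i). Its variance is at most $6p\beta^2/(N^2\sqrt T)=6/N$, by Eq.~\eqref{anti} and $\phi^2\le\Phi$. By Bernstein's inequality, Lemma~\ref{signal} applies with $b=\log N$ outside an event of negligible probability. Also $\E\|\zeta\|^2\le7$, so $\|\zeta\|^2\le14$ with probability at least $1/2$.

With $y=\tilde u\cdot x$ and $z=u\cdot\xi$, Taylor's formula gives
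\[
\phi(v\cdot x)=\phi(y)-\beta'\phi'(y)\phi(z)+\rho(y,z),\qquad
\rho=\beta'^2\phi(z)^2\int_0^1(1-t)\,\phi''\big(y-t\beta'\phi(z)\big)\,dt .
\]
Multiply by $-\xi_jw_j$ and average over $\xi$. The first term is negligible by Lemma~\ref{signal}(i). The second term becomes $\frac12\beta'\,\E_{\omega,\omega'}[\omega(I^++I^-)]$.

For the third term, $|\nabla\rho|\le C\beta^2/(1+z^2)$, and flipping $\xi_j$ moves $y$ and $z$ by at most $3s$. Moreover $(1+z^2)^{-1}\le C\sum_{a\in\mathbb Z}(1+a^2)^{-1}\Phi(z-a)$. Equation~\eqref{anti} then gives
\[
|\E_\xi\,\xi_j\rho|\le Cs\beta^2\,\E_\xi(1+z^2)^{-1}\le C\beta^2/\sqrt N .
\]
By Lemma~\ref{signal}, we conclude that
\begin{equation}
\E R_j\ge c\beta/\sqrt N\quad(j\in\err),\qquad\E R_j=o(\beta/\sqrt N)\quad(j\notin\err).
\label{hmean}
\end{equation}
Finally, $\Phi(v\cdot x)\le\Phi(y)+3\beta\Phi(z)$, so Eq.~\eqref{anti} gives $\E\langle\Phi(v\cdot x)\rangle\le C/\sqrt T$.

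\subsection{Fluctuations}

Condition on $\xi$, and let $X$ be either $R_j$ or $\langle\Phi(v\cdot x)\rangle$. For $\nu\ne\mu$, let $X^\nu$ be the same quantity with pattern $\nu$ omitted from Eq.~\eqref{hebb}. Put $t_\nu=\beta\,\xi^\nu\cdot x/N$, so that $|t_\nu|\le1$. Taylor's formula gives
\[
|X-X^\nu|\le\big|\E_u[g(u)\phi(u\cdot\xi^\nu)]\big|+\tfrac92t_\nu^2\,\E_u\Phi(u\cdot\xi^\nu),
\]
where $|g|\le3$ and $g$ does not depend on $\xi^\nu$.

The second term is at most $27(\xi^\nu\cdot x)^2/(Np)$. The first term is at most 3. In the notation of Lemma~\ref{second}, its second moment is at most
\[
9\,\E_{u,u'}\big|\E_{\xi^\nu}\phi(u\cdot\xi^\nu)\phi(u'\cdot\xi^\nu)\big|\le\tfrac92\,\E|P_--P_+|\le9(\eta+4^{1-N}),
\]
where we used Eq.~\eqref{ball} with $t=1/40$. This is negligible. Hence $\|X-X^\nu\|_q\le C_q/p$ for each fixed $q\ge2$ and large $N$.

Reveal the other patterns one at a time, and let $d_\nu$ be the martingale differences of $X$. Since $X^\nu$ does not depend on $\xi^\nu$, we have $\|d_\nu\|_q\le2\|X-X^\nu\|_q$. Burkholder's inequality \cite{burkholder}, in the form $\|\sum_\nu d_\nu\|_q\le C_q(\sum_\nu\|d_\nu\|_q^2)^{1/2}$, yields
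\[
\|X-\E X\|_q\le\frac{C_q}{\sqrt p}=C_q\,T^{-1/4}\,\frac{\beta}{\sqrt N}.
\]
Since $q$ is arbitrary, $|X-\E X|\le T^{-1/8}\beta/\sqrt N$ except with negligible probability. Together with the mean values above, this verifies Eq.~\eqref{good} for small $c_0$ and large $C_1$.

The exponent in Eq.~\eqref{bern} is now $c\,mT/p\ge c(\log N)/c_A$. For small $c_A$ we obtain $\E\,\varepsilon(F)\le N^{-A-1}$, and Markov's inequality proves Theorem~\ref{t3}.\qed

\end{document}
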